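# The Price of Pseudo-Validity: Sharp Lower Bounds for Cutting Plane Approximations of Two-Stage Mixed-Integer Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-valid cutting planes convexify a two-stage mixed-integer stochastic program using inequalities that need only be valid on a grid of first-stage decisions. If the cuts are tight on that grid, their uniform error is known to vanish as the random right-hand side becomes more dispersed. We show that exponentially large dispersion can be necessary, whichever cuts and grid are used. We construct models with $m$ rows, one integer variable, and matrix entries in $\{-1,0,1,2\}$. For independent normal right-hand sides with standard deviation $\sigma\ge 8$, their best pseudo-valid approximation has uniform error of order $\min\{1,2^{m/2}/\sigma\}$. A single affine cut that is not pseudo-valid has error at most $1/(20\sigma)$. On larger models of the same type, for $\sigma$ between a constant and an exponential in $m$, all tight cuts overestimate by nearly the entire integrality gap. There, all pseudo-valid cuts err by at least $3-2\sqrt2\approx0.17$ times that gap, up to an arbitrarily small loss. This fraction is sharp: for every complete recourse model with an integer recourse matrix, suitably capped cuts stay within it of the shifted LP-relaxation, up to an explicit total variation term.

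**Keywords:** stochastic programming • integer programming • pseudo-valid cutting planes • convex approximations • lower bounds

## 1. Introduction

Corrective actions in planning under uncertainty often come in indivisible units, such as shifts, vehicles, or production batches. The resulting two-stage mixed-integer stochastic programs (MISPs) generally have a nonconvex expected value function $Q$. One way to handle them is to replace $Q$ by a convex function and bound the error.

Two constructions have been studied extensively. The first raises each affine piece of the LP-relaxation by the average cost of integrality. This is the *shifted LP-relaxation* of Romeijnders et al. (2016a, b). The second evaluates the cost of integrality in each scenario at a fixed first-stage point $\alpha$. It goes back to the $\alpha$-approximations of Klein Haneveld et al. (2006); see also Romeijnders et al. (2015) and van der Laan and Romeijnders (2021).

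Romeijnders and van der Laan (2020) turn the second construction into a general method. They add *pseudo-valid* cutting planes, which are affine in the first-stage decision and valid whenever that decision lies on a grid. For cuts that are tight on the grid, their Theorem 2 gives
$$\|Q-\hat Q\|_\infty\le C\,V, \tag{1}$$
where $V$ is a sum of total variations of conditional densities and $C$ does not depend on the distribution.

The known bounds suggest that the two constructions are about equally accurate. For totally unimodular integer recourse they differ by a factor of two (Romeijnders et al. 2016b), and for general MISPs they have the same form (van Beesten and Romeijnders 2022). The user is also free to choose the grid and the cuts, so one may hope that a good choice always makes $C$ competitive.

We show that this is impossible. The obstacle is a selection bias, similar to the optimizer's curse of Smith and Winkler (2006). Accuracy on the grid forces each affine piece of the approximation to carry a scenario-dependent rounding term. On the grid these terms are consistent with one another. Off the grid they can behave like independent noise, and the approximation selects the largest term among all nearly optimal pieces. Each piece is then correct on average, but their maximum is too high.

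Our contributions are the following.

- We construct MISPs with $m$ rows on which the constant in (1) is at least $2^{m/2}/(96m)$ for every tight pseudo-valid approximation. For independent right-hand sides, one affine cut achieves the constant $1/16$. An exponential separation also holds for cuts that are not tight and are tailored to a given normal distribution.
- We derive a trade-off between overestimation and underestimation. On larger models of the same type, for an exponentially wide range of dispersions, let these two errors be $b$ and $a$ times the integrality gap. Then $b+2\sqrt a\ge1$, up to an arbitrarily small loss. In particular, tight cuts do essentially no better than the LP-relaxation.
- We attain this trade-off. For general MISPs with an integer recourse matrix, we construct pseudo-valid cuts that reach every point of the curve relative to the shifted LP-relaxation, up to an explicit remainder.

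Some recent work addresses related questions. Eisenbrand and Rothvoss (2026) and Ligthart (2026) show that value functions of pure integer programs extend convexly from sufficiently coarse grids. Ligthart notes that these grids must sometimes be doubly exponentially coarse. Those results concern the width of the grid and give no lower bound on the expected error. Kryeziu (2026) proves sharp variation inequalities for approximation residuals and an obstruction to centering them exactly, without considering validity on a grid. We know of no earlier result that separates all pseudo-valid approximations from other convex approximations by an unbounded factor.

Section 2 introduces the setting and our models. Section 3 proves the exponential lower bound, and Section 4 derives the trade-off. Section 5 constructs cuts that attain it, and Section 6 discusses the scope of the results. Auxiliary results are proved in the appendix.

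## 2. Problem Definition and a Family of Models

### 2.1. Problem Definition

We study the problem $\min\{c^\top x+Q(Tx):x\in X\}$, where
$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min\{q^\top y:Wy=s,\ y\in\mathbb Z_+^{p_2}\times\mathbb R_+^{n_2-p_2}\},\qquad z,s\in\mathbb R^m.$$
The random vector $\omega$ has support $\Omega$. Dropping integrality from the second stage gives $v_{LP}$ and $Q_{LP}$. We call $\|Q-Q_{LP}\|_\infty$ the *integrality gap*. As in (1), supremum norms are taken over all of $\mathbb R^m$.

**Assumption 1.** The matrix $W$ is integer, $v$ and $v_{LP}$ are finite on $\mathbb R^m$, and $\mathbb E\|\omega\|_1<\infty$.

**Definition 1** (Romeijnders and van der Laan 2020). Let $\hat v(\omega,z)$ be the value of the second-stage LP-relaxation after adding cuts $\hat W(\omega)y\ge\hat h(\omega)-\hat T(\omega)z$, and let $\hat Q(z):=\mathbb E[\hat v(\omega,z)]$. Consider a grid
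$$G=\alpha+\beta\mathbb Z^m:=\prod_i(\alpha_i+\beta_i\mathbb Z),$$
where the $\beta_i$ are positive integers. The cuts are *pseudo-valid* if, for some such grid, they remove no mixed-integer feasible solution when $z\in G$ and $\omega\in\Omega$. They are *tight* if also $\hat v(\omega,z)=v(\omega-z)$ for these $z$ and $\omega$.

We take $\hat v$ to be measurable in $\omega$. Our lower bounds use only the following properties.

**Observation 1.** For a pseudo-valid approximation and every $\omega\in\Omega$,

- (P1) $\hat v(\omega,\cdot)$ is convex;
- (P2) $\hat v(\omega,z)\ge v_{LP}(\omega-z)$ for all $z\in\mathbb R^m$;
- (P3) $\hat v(\omega,z)\le v(\omega-z)$ for all $z\in G$.

The bounds therefore allow any number of cuts and any auxiliary variables. The cuts and the grid may depend on the distribution. The generalized $\alpha$-approximations of van der Laan and Romeijnders (2021) are covered as well.

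**Definition 2.** The *overestimation* and the *underestimation on the grid* are
$$D^+:=\sup_{z\in\mathbb R^m}\{\hat Q(z)-Q(z)\},\qquad D^-:=\sup_{z\in G}\{Q(z)-\hat Q(z)\}.$$

Both are at most $\|Q-\hat Q\|_\infty$. Moreover, $D^-\ge0$, with equality for tight cuts.

We write $|\Delta|f$ for the total variation of a function $f$ on $\mathbb R$. If $\omega$ has a density with one-dimensional conditional densities $f_i(\cdot|\omega_{-i})$, we put
$$V_i:=\mathbb E\big[|\Delta|f_i(\cdot|\omega_{-i})\big],\qquad V:=\sum_iV_i.$$
For independent components, $V_i=|\Delta|f_i$. For a normal density with standard deviation $\sigma$, this equals $\sqrt{2/\pi}/\sigma$. We need two standard estimates.

**Lemma 1.** *(i) If a measurable function $g$ takes values in an interval of length $c$, then for all $u\in\mathbb R^m$,*
$$|\mathbb E g(\omega+u)-\mathbb Eg(\omega)|\le\frac c2\sum_i|u_i|V_i.$$
*(ii) If $g:\mathbb R\to[0,1]$ is measurable with period one, $\omega_i$ has density $f_i$, and $\delta>0$, then*
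$$\Big|\mathbb Eg(\delta\omega_i)-\int_0^1g(t)\,dt\Big|\le\frac{|\Delta|f_i}{8\delta}.$$

### 2.2. A Family of Models with One Integer Variable

In our models, shortages are passed up a tree and covered at the root by an integer order.

**Definition 3.** Let $n\ge0$ and $r\ge1$. Take a path with nodes $0,1,\dots,n$, rooted at $0$, and attach $r$ leaves to each of its nodes. Put $a_i=2$ for $i=1,\dots,n$, and $a_i=1$ for all other nodes. The model $\mathcal M(n,r)$ has one row for each of the $m=(n+1)(r+1)$ nodes, and
$$v(s)=\min\Big\{y_0:\ a_iy_i-\sum_{k\text{ child of }i}y_k\ge s_i\ \text{ for all } i,\quad y\ge0,\quad y_0\in\mathbb Z\Big\}.$$
In these models the components of $\omega$ are always assumed independent, with finite means and densities $f_i$ of bounded variation.

After adding surplus variables, $W$ has entries in $\{-1,0,1,2\}$ and Assumption 1 holds.

The value function has a closed form. Give path node $j$ and its leaves the weight $\delta_i:=2^{-j}$. By a *subtree* we mean a connected set $S$ of nodes that contains the root. We write $\lambda_S^\top s:=\sum_{i\in S}\delta_is_i$.

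Working upward from the leaves, the smallest feasible values of the nonroot variables are $y_i=(s_i+\sum_{k\text{ child of }i}y_k)^+/a_i$. Expanding the positive parts as maxima gives
$$v(s)=\lceil\ell(s)\rceil^+,\qquad v_{LP}(s)=\ell(s)^+,\qquad \ell(s):=\max_S\lambda_S^\top s. \tag{2}$$
Note that $\ell(s)-s_0$ does not depend on $s_0$.

The next proposition provides two benchmarks. Throughout, $\eta:=|\Delta|f_0/16$.

**Proposition 1.** *Consider $\mathcal M(n,r)$.*

*(i) The single affine cut $y_0-\sum_{k\text{ child of }0}y_k\ge\omega_0-z_0+\frac12$ yields the value function $\tilde v(s)=(\ell(s)+\frac12)^+$. Its expected value function satisfies $\|Q-\tilde Q\|_\infty\le\eta$.*

*(ii) The cuts $y_0\ge\lceil\lambda_S^\top\omega\rceil-\lambda_S^\top z$, one for each subtree $S$, are pseudo-valid and tight. They satisfy*
$$\|Q-\hat Q\|_\infty\le\min\Big\{1,\ \sum_i|\Delta|f_i/\delta_i\Big\}.$$

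The function $\tilde v$ is the shifted LP-relaxation of this model; see Section 5. Since $\|\tilde Q-Q_{LP}\|_\infty=\frac12$, the integrality gap is within $\eta$ of $\frac12$.

### 2.3. Consequences of Pseudo-Validity

Fix any pseudo-valid approximation of $\mathcal M(n,r)$, with grid $\alpha+\beta\mathbb Z^m$. For each subtree $S$, define the rounding term
$$\psi_S(\omega):=\lceil\lambda_S^\top(\omega-\alpha)\rceil-\lambda_S^\top(\omega-\alpha)\in[0,1).$$
An approximation that is accurate on the grid must retain most of this term at every $z$. The following lemma makes this precise. For our models, it extends Lemma 2 of Romeijnders and van der Laan (2020) to cuts that need not be tight.

**Lemma 2.** *For every subtree $S$ there is a measurable function $\phi_S$ on $\Omega$ such that $0\le\phi_S\le\psi_S$, $\ \mathbb E[\psi_S-\phi_S]\le D^-$, and*
$$\hat v(\omega,z)\ge\lambda_S^\top(\omega-z)+\phi_S(\omega),\qquad\omega\in\Omega,\ z\in\mathbb R^m.$$

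Next we isolate one level of the tree. Fix $j\in\{0,\dots,n\}$, let $\delta:=2^{-j}$, and let $J$ be the set of leaves attached to node $j$. For $I\subseteq J$, we use the subscript $I$ to denote the subtree $\{0,\dots,j\}\cup I$. Define
$$H(\omega,s):=\max_{I\subseteq J}\Big\{\phi_I(\omega)+\delta\sum_{i\in I}s_i\Big\}-\delta\sum_{i\in J}s_i^+,\qquad s\in\mathbb R^J.$$
Since $0\le\phi_I\le1$, we have $0\le H\le1$.

**Lemma 3.** *For every level $j$ and every $\zeta\in\mathbb R^J$,*
$$D^+\ge\mathbb E[H(\omega,\omega_J-\zeta)]-\tfrac12-\eta.$$

## 3. An Exponential Lower Bound for Normal Distributions

With one leaf per level, we can determine the best possible error up to an absolute constant.

**Theorem 1.** *Consider $\mathcal M(n,1)$ with $n\ge3$, so that $m=2n+2$. Let the components of $\omega$ be independent and normal, with arbitrary means and common standard deviation $\sigma\ge8$. Then every pseudo-valid approximation satisfies*
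$$D^++2D^-\ge\frac1{48}\min\Big\{1,\frac{2^n}\sigma\Big\}. \tag{3}$$
*Consequently, taking the infimum over all grids and all pseudo-valid cuts,*
$$\frac1{144}\min\Big\{1,\frac{2^n}\sigma\Big\}\le\inf\|Q-\hat Q\|_\infty\le4\min\Big\{1,\frac{2^n}\sigma\Big\},\qquad\text{whereas}\qquad\|Q-\tilde Q\|_\infty\le\frac1{20\sigma}.$$

For tight cuts, take $\sigma=2^n$. Then $D^+\ge1/48$ and $V\le m2^{-n}$. Hence the constant in (1) is at least $2^n/(48m)=2^{m/2}/(96m)$.

**Proof.** If $\sigma\le2^n$, choose the level $j$ so that $\tau:=\delta\sigma\in[\frac12,1]$. Otherwise take $j=n$, so that $\tau=\sigma/2^n>1$. In both cases $\min\{1,1/\tau\}=\min\{1,2^n/\sigma\}$.

Write $J=\{i\}$. Choose $\zeta$ such that
$$\delta(\zeta-\alpha_i)\in\tfrac12+\mathbb Z,\qquad|\delta(\mathbb E\omega_i-\zeta)|\le\tfrac12.$$
Then $t:=\delta(\omega_i-\zeta)$ is normal, with standard deviation $\tau$ and mean in $[-\frac12,\frac12]$. Put
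$$H':=\max\{\psi_\emptyset,\ \psi_J+t\}-t^+.$$
We have $H(\omega,\omega_i-\zeta)\ge H'-(\psi_\emptyset-\phi_\emptyset)-(\psi_J-\phi_J)$. Lemmas 2 and 3 therefore give
$$D^++2D^-\ge\mathbb EH'-\tfrac12-\eta. \tag{4}$$

By the choice of $\zeta$, we have $\psi_J+t-\psi_\emptyset\in\frac12+\mathbb Z$. If $t\le0$, this difference is less than one, so it is either negative or equal to $\frac12$. It equals $\frac12$ exactly when $\psi_\emptyset+\frac12+|t|<1$. If $t>0$, the same argument applies to its negative, with $\psi_\emptyset$ and $\psi_J$ interchanged. Thus
$$H'=u+\tfrac12\mathbf 1\{u<\tfrac12-|t|\},\qquad u:=\begin{cases}\psi_\emptyset,&t\le0,\\ \psi_J,&t>0.\end{cases}$$
Given $\omega_{-0}$, this is a function of $\omega_0$ with period one and values in $[0,1]$. Its mean over a period is $\frac12+\frac12(\frac12-|t|)^+$. By Lemma 1(ii),
$$\mathbb EH'\ge\tfrac12+\tfrac12\mathbb E\big[(\tfrac12-|t|)^+\big]-2\eta. \tag{5}$$

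The function $4(\frac12-|x|)^+$ is a probability density with mean zero and variance $1/24$. Applying Jensen's inequality with respect to this density yields
$$\mathbb E\big[(\tfrac12-|t|)^+\big]\ge\frac1{4\tau\sqrt{2\pi}}\exp\Big(-\frac{1/24+1/4}{2\tau^2}\Big)=\frac{e^{-7/(48\tau^2)}}{4\tau\sqrt{2\pi}}.$$
The function $xe^{-7x^2/48}$ is log-concave and is larger at $x=2$ than at $x=1$. It is therefore at least $e^{-7/48}\min\{1,x\}$ on $(0,2]$. Since $e^{-7/48}/(4\sqrt{2\pi})>1/12$, inequalities (4) and (5) give
$$D^++2D^-\ge\frac1{24}\min\Big\{1,\frac{2^n}{\sigma}\Big\}-3\eta.$$
Now $3\eta<1/(6\sigma)\le\frac1{48}\min\{1,2^n/\sigma\}$, which proves (3). The remaining claims follow from $D^++2D^-\le3\|Q-\hat Q\|_\infty$ and Proposition 1, using $\sum_i1/\delta_i<4\cdot2^n$. $\square$

## 4. A Trade-Off Between Overestimation and Underestimation

With more leaves per level, many affine pieces are nearly optimal at once. The bias then approaches the entire integrality gap, and normality is no longer needed.

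**Assumption 2.** There are $\sigma>0$ and $\kappa\ge1$ such that the components of $\omega$ are independent, with $\operatorname{Var}(\omega_i)\le\sigma^2$ and $|\Delta|f_i|\le\kappa/\sigma$ for all $i$.

Independent normal or uniform components with standard deviation $\sigma$ satisfy this assumption with $\kappa=1$.

**Theorem 2.** *Let $1/\varepsilon\ge2$ be an integer, and consider $\mathcal M(n,r)$ under Assumption 2. Suppose that*
$$\kappa\varepsilon^{-2}\le2^{-j}\sigma\le\varepsilon^6\sqrt r/10\qquad\text{for some }j\in\{0,\dots,n\}. \tag{6}$$
*Then $\|Q-\tilde Q\|_\infty\le\varepsilon^2/16$, whereas every pseudo-valid approximation satisfies*
$$D^++\sqrt{2D^-}\ge\tfrac12-3\varepsilon. \tag{7}$$
*If $r\ge400\kappa^2\varepsilon^{-16}$, then (6) holds for every $\sigma$ with $\kappa\varepsilon^{-2}\le\sigma\le2^n$.*

For fixed $\varepsilon$ and $\kappa$ we may keep $r$ fixed, so the upper limit $2^n$ is exponential in $m$. The bounds in the next corollary should be compared with the integrality gap, which is within $\varepsilon^2/16$ of $\frac12$.

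**Corollary 1.** *Under the assumptions of Theorem 2, every pseudo-valid approximation has the following properties.*

*(i) $\|Q-\hat Q\|_\infty\ge\frac12(3-2\sqrt2)-3\varepsilon$.*

*(ii) If $\hat Q\le Q$ everywhere, then $\|Q-\hat Q\|_\infty\ge\frac18-\frac32\varepsilon$.*

*(iii) If the cuts are tight, then $D^+\ge\frac12-3\varepsilon$.*

*(iv) If the cuts are tight and $\varepsilon<1/8$, then there is a binary first-stage problem for which the solution obtained from $\hat Q$ has optimality gap $\frac12-4\varepsilon$. A solution obtained from $\tilde Q$ has optimality gap at most $\varepsilon^2/8$ for every first-stage problem.*

**Remark 1.** For $n=0$, the entries of $W$ lie in $\{-1,0,1\}$, and each column has at most one entry $1$ and at most one entry $-1$. So $W$ is totally unimodular. The conclusions thus also hold for a totally unimodular mixed-integer model, for $\sigma$ up to a constant times $\sqrt m$.

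**Proof of Theorem 2.** By (6), $\eta\le\kappa/(16\sigma)\le\varepsilon^2/16$, so the first claim follows from Proposition 1. If $r\ge400\kappa^2\varepsilon^{-16}$, the upper bound in (6) is at least twice the lower bound. This gives the last claim. We prove (7) in three steps, using the level $j$ from (6).

*Step 1: Randomizing the first-stage decision.* Let $\mu:=\mathbb E\omega_J$ and $\tau:=\sigma\sqrt r/\varepsilon$. Let $\xi\in\mathbb R^J$ have independent $N(0,\tau^2)$ components and be independent of $\omega$. Apply Lemma 3 with $\zeta=\mu-\xi$ and average over $\xi$:
$$D^+\ge\mathbb EH(\omega,\xi+\omega_J-\mu)-\tfrac12-\eta.$$
For fixed $u$, the total variation distance between the laws of $\xi$ and $\xi+u$ is at most $\|u\|_2/(\tau\sqrt{2\pi})$. Moreover, $0\le H\le1$ and $\mathbb E\|\omega_J-\mu\|_2\le\sigma\sqrt r$. Conditioning on $\omega$, we obtain
$$D^+\ge\mathbb EH(\omega,\xi)-\tfrac12-\eta-0.4\varepsilon. \tag{8}$$
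The two arguments of $H$ are now independent. This is what allows the cuts to depend on $\omega$ in an arbitrary way.

*Step 2: Many pieces are nearly optimal.* Let $N:=\varepsilon^{-4}$ and $p:=\mathbb P\{-\varepsilon\le\delta\xi_i<0\}$. The standard normal density exceeds $1/5$ on $[-1,0]$, and $\varepsilon\le\delta\tau$. Hence, by (6),
$$rp\ge\frac{r\varepsilon}{5\delta\tau}=\frac{\varepsilon^2\sqrt r}{5\delta\sigma}\ge2N.$$
Call $\xi$ *good* if at least $N$ indices satisfy $-\varepsilon\le\delta\xi_i<0$. By Chebyshev's inequality, $\xi$ fails to be good with probability at most $4/(rp)\le2\varepsilon^4$.

Fix a good $\xi$ and $N$ such indices $i_1,\dots,i_N$. Define
$$I_l:=\{i\in J:\xi_i\ge0\}\cup\{i_l\},\qquad\Phi(\omega):=\max_{l=1,\dots,N}\phi_{I_l}(\omega)\in[0,1].$$
By the definition of $H$,
$$H(\omega,\xi)\ge\Phi(\omega)-\varepsilon. \tag{9}$$

*Step 3: Their rounding terms are nearly uniform.* Condition on all components of $\omega$ except $\omega_{i_1},\dots,\omega_{i_N}$. Each $\psi_{I_l}$ then has the form $\lceil c_l+\delta\omega_{i_l}\rceil-(c_l+\delta\omega_{i_l})$ for a constant $c_l$. These variables are thus conditionally independent. By Lemma 1(ii), for $u\in[0,1]$ the conditional probability of $\psi_{I_l}>u$ differs from $1-u$ by at most $\kappa/(8\delta\sigma)\le\varepsilon^2/8$.

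Let $F(u)$ be the fraction of indices $l$ with $\psi_{I_l}>u$. Its conditional variance is at most $1/(4N)$, so
$$\mathbb E|F(u)-(1-u)|\le\frac{\varepsilon^2}8+\frac1{2\sqrt N}=\frac58\varepsilon^2.$$
Since $\phi_{I_l}\le\min\{\psi_{I_l},\Phi\}$,
$$\frac1N\sum_{l=1}^N(\psi_{I_l}-\phi_{I_l})\ge\frac1N\sum_{l=1}^N(\psi_{I_l}-\Phi)^+=\int_\Phi^1F(u)\,du\ge\frac{(1-\Phi)^2}2-\int_0^1|F(u)-(1-u)|\,du.$$
By Lemma 2, the left side has expectation at most $D^-$. Jensen's inequality gives $(1-\mathbb E\Phi)^2\le2D^-+\frac54\varepsilon^2$, and therefore
$$\mathbb E\Phi\ge1-\sqrt{2D^-}-1.12\varepsilon.$$

Combine this with (9) for good $\xi$, and use $H\ge0$ for all other $\xi$. We find
$$\mathbb EH(\omega,\xi)\ge1-\sqrt{2D^-}-2.12\varepsilon-2\varepsilon^4.$$
Substitution in (8) proves (7), because $2\varepsilon^4\le\varepsilon/4$ and $\eta\le\varepsilon/32$. $\square$

**Proof of Corollary 1.** The function $x+\sqrt{2x}$ has slope at least one and equals $\frac12$ at $x=\frac12(3-2\sqrt2)$. Together with (7), this gives (i). For (ii), use $D^+\le0$ in (7); the claim is trivial if $\varepsilon>1/6$. For (iii), use $D^-=0$.

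For (iv), let $z^1:=\alpha$, and use (iii) to choose $z^2$ with $\hat Q(z^2)-Q(z^2)>\frac12-4\varepsilon$. Take $X=\{x\in\{0,1\}^2:x_1+x_2=1\}$, let $T$ have columns $z^1$ and $z^2$, and set
$$c_1=\tfrac12-4\varepsilon-Q(z^1),\qquad c_2=-Q(z^2).$$
The true costs of the two decisions are $\frac12-4\varepsilon$ and $0$. Under $\hat Q$, the first cost is unchanged and the second exceeds it, so the first decision is selected. The claim about $\tilde Q$ holds because its optimality gap is at most $2\|Q-\tilde Q\|_\infty$. $\square$

## 5. Pseudo-Valid Cutting Planes That Attain the Trade-Off

Step 3 suggests capping the rounding terms. In this section we show that capping attains the trade-off relative to the shifted LP-relaxation, for every MISP satisfying Assumption 1.

### 5.1. Capped Cutting Planes

Let $B_1,\dots,B_K$ be the dual feasible basis matrices of the LP-relaxation, with dual solutions $\lambda_k$. Dropping the sign constraints on the basic variables of $B_k$ gives the relaxation of Gomory (1969). Its value is
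$$\lambda_k^\top s+\psi^k(s)\le v(s),$$
where $\psi^k(s)$ is the least total reduced cost of a feasible solution.

We use the following known facts (Romeijnders et al. 2016a). The function $\psi^k$ is nonnegative, bounded, measurable, and periodic with respect to $B_k\mathbb Z^m$. It equals $v-v_{LP}$ at all points of the cone $B_k\mathbb R_+^m$ that are sufficiently far from its boundary. It is also subadditive, because feasible solutions can be added.

Let $\Gamma_k$ be the mean of $\psi^k$ over a period, and let $\Gamma:=\max_k\Gamma_k$. The shifted LP-relaxation is
$$\tilde v(s):=\max_k\{\lambda_k^\top s+\Gamma_k\},\qquad\tilde Q(z):=\mathbb E[\tilde v(\omega-z)].$$
The number $\Gamma$ is at most the integrality gap. To see this, average $Q(z)-Q_{LP}(z)$ as $-z$ ranges over a period cell, move the cell deep into the cone, and apply Fatou's lemma.

In $\mathcal M(n,r)$ we have $v=\lceil v_{LP}\rceil$. Hence $\Gamma_k=\frac12$ if $\lambda_k\ne0$, and $\Gamma_k=0$ otherwise. So $\Gamma=\frac12$, and $\tilde v$ is the function of Proposition 1.

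**Definition 4.** For $\theta\in[0,1]$, let $\phi^k:=\min\{\psi^k,(1+\theta)\Gamma_k\}$. The *capped cuts* are
$$q^\top y\ge\lambda_k^\top(\omega-z)+\phi^k(\omega),\qquad k=1,\dots,K.$$
We denote the resulting approximations by $\hat v_\theta$ and $\hat Q_\theta$.

These cuts are pseudo-valid with $\alpha=0$ and $\beta_i=\prod_k|\det B_k|$, since $\psi^k(\omega)=\psi^k(\omega-z)$ on that grid. Without the caps they give the generalized $\alpha$-approximation with $\alpha=0$.

**Theorem 3.** *Consider a MISP satisfying Assumption 1, and let $\omega$ have a density with $V\le1$. Put $w:=\sum_{i,j}|W_{ij}|$ and $L:=\max_k\|\lambda_k\|_1$. Then, for all $\theta\in[0,1]$ and $z\in\mathbb R^m$,*
$$-\frac{(1-\theta)^2}4\,\Gamma-(\Gamma w+L)V^{1/3}\ \le\ \hat Q_\theta(z)-\tilde Q(z)\ \le\ \theta\,\Gamma.$$
*In particular, for $\theta=3-2\sqrt2$,*
$$\|\hat Q_\theta-\tilde Q\|_\infty\le(3-2\sqrt2)\,\Gamma+(\Gamma w+L)V^{1/3}.$$

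For our models, the remainder is small once $\sigma$ exceeds a polynomial in $m$. The upper and lower bounds then meet.

**Corollary 2.** *Let $1/\varepsilon\ge2$ be an integer. Consider $\mathcal M(n,r)$ under Assumption 2, with $r\ge400\kappa^2\varepsilon^{-16}$ and $27\kappa m^4\varepsilon^{-3}\le\sigma\le2^n$. Then, for all $\theta\in[0,1]$,*
$$-\frac{(1-\theta)^2}8-2\varepsilon\le\hat Q_\theta-Q\le\frac\theta2+\varepsilon.$$
*The infimum of $\|Q-\hat Q\|_\infty$ over all pseudo-valid approximations is within $3\varepsilon$ of $\frac12(3-2\sqrt2)$.*

For fixed $r$, this range of $\sigma$ is nonempty when $n$ is large. The pairs $(D^+,D^-)=(\theta/2,(1-\theta)^2/8)$ trace out the curve $D^++\sqrt{2D^-}=\frac12$ for $D^+\ge0$. Thus (7) is sharp along this whole curve as $\varepsilon\to0$.

### 5.2. Proof of the Upper Bound

The key fact is that capping removes the largest share of the mean when the rounding term is uniformly distributed, as it is in our models.

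**Lemma 4.** *The mean of $\phi^k$ over a period is at least $\big(1-(1-\theta)^2/4\big)\Gamma_k$.*

**Proof of Theorem 3.** We first verify that
$$\hat v_\theta(\omega,z)=\max_k\{\lambda_k^\top(\omega-z)+\phi^k(\omega)\}. \tag{10}$$
The right side is at least $v_{LP}(\omega-z)$. If they are equal, (10) is immediate. Otherwise some $\psi^k$ is not identically zero, so some variable $y_j$ has positive reduced cost for $B_k$. Complete recourse gives a vector $d\ge0$ with $Wd=0$ and $d_j\ge1$. Then $q^\top d=(q-W^\top\lambda_k)^\top d>0$. Adding a suitable multiple of $d$ to an LP optimum attains the right side of (10).

We use (10) for all $\omega\in\mathbb R^m$. Fix $z$ and let $h(x):=\hat v_\theta(x,z)-\tilde v(x-z)$. Since $-\Gamma\le\phi^k-\Gamma_k\le\theta\Gamma$, we have $-\Gamma\le h\le\theta\Gamma$. This proves the upper bound.

For the lower bound, let $\rho>0$, and let $U$ be uniform on $[-\rho/2,\rho/2]^m$ and independent of $\omega$. Lemma 1(i) gives
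$$\mathbb Eh(\omega)\ge\mathbb Eh(\omega+U)-\Gamma\rho V/4. \tag{11}$$

Let $P$ be uniform on $B_k[-\frac12,\frac12]^m$ and independent of $U$. For every $x$, the expectation $\mathbb E\phi^k(x+U+P)$ is the mean of $\phi^k$ over a period. Also, $0\le\phi^k\le2\Gamma$ and $\mathbb E\|P\|_1\le w/4$. Apply Lemma 1(i) to $U$, whose coordinate densities have total variation $2/\rho$. With Lemma 4, this yields
$$\mathbb E\phi^k(x+U)\ge\Gamma_k-\frac{(1-\theta)^2}4\Gamma-\frac{\Gamma w}{2\rho}.$$
Given $\omega$, bound $\hat v_\theta(\omega+U,z)$ below by the term of (10) whose index $k$ attains $\tilde v(\omega-z)$. This index does not depend on $U$, and $\mathbb EU=0$. Hence
$$\mathbb E\hat v_\theta(\omega+U,z)\ge\tilde Q(z)-\frac{(1-\theta)^2}4\Gamma-\frac{\Gamma w}{2\rho}. \tag{12}$$

Finally, for $\|u\|_\infty\le\rho/2$, the function $g_u(x):=\tilde v(x-z)-\tilde v(x-u-z)$ satisfies $|g_u|\le L\rho/2$. By Lemma 1(i),
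$$\tilde Q(z-u)-2\tilde Q(z)+\tilde Q(z+u)=\mathbb Eg_u(\omega+u)-\mathbb Eg_u(\omega)\le L\rho^2V/4.$$
Since $U$ is symmetric,
$$\mathbb E\tilde v(\omega+U-z)\le\tilde Q(z)+L\rho^2V/8. \tag{13}$$
Combining (11)–(13), we obtain
$$\hat Q_\theta(z)-\tilde Q(z)\ge-\frac{(1-\theta)^2}4\Gamma-\frac{\Gamma w}{2\rho}-\frac{\Gamma\rho V}4-\frac{L\rho^2V}8.$$
Take $\rho=V^{-1/3}$, and use $V\le1\le w$. The last claim follows because $\theta=3-2\sqrt2$ solves $\theta=(1-\theta)^2/4$. $\square$

**Proof of Corollary 2.** In $\mathcal M(n,r)$ we have $\Gamma=\frac12$, $w\le4m$, and $L\le m$. Moreover, $V\le m\kappa/\sigma\le(\varepsilon/(3m))^3$. The remainder in Theorem 3 is therefore at most $\varepsilon$. Combining that theorem with $\|Q-\tilde Q\|_\infty\le\varepsilon$ gives the first claim. The second follows by taking $\theta=3-2\sqrt2$ and using Corollary 1(i). $\square$

## 6. Discussion

Requiring validity on a grid can increase the error of a convex approximation by a factor exponential in the number of rows. This happens even when the second stage has one integer variable and a closed-form solution. Adding exact affine cuts does not help, since (P1)–(P3) continue to hold. In the range of Corollary 2, tight cuts leave an error of about the entire integrality gap. The best pseudo-valid cuts leave about 17% of it, and they are not tight.

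The results have several limitations.

- The lower bounds concern particular models. They do not conflict with the good performance that Romeijnders and van der Laan (2020) observe in nurse scheduling.
- Errors are measured over all $z\in\mathbb R^m$, as in (1). For cuts that are not tight, the underestimation may occur at distant grid points that a particular first stage excludes.
- The statement about decisions in Corollary 1(iv) uses a binary first stage chosen after the cuts.
- The capped approximation may require exponentially many cuts. Theorem 3 concerns its accuracy only.

We have not optimized the number of leaves in Theorem 2. It would be useful to know at which model sizes the bias matters in practice, and whether capping improves algorithms that generate pseudo-valid cuts one at a time.

## Appendix

**Proof of Lemma 1.** Let $f$ be the joint density. Translating a one-dimensional function by $t$ changes it in $L^1$ by at most $|t|$ times its total variation. Applying this in one coordinate at a time gives $\|f(\cdot-u)-f\|_1\le\sum_i|u_i|V_i$. After subtracting a constant we may assume $|g|\le c/2$, and (i) follows.

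For (ii), the density of $\delta\omega_i$ has total variation $|\Delta|f_i/\delta$. Apply (i) to this variable and average over $u\in[-\frac12,\frac12]$. $\square$

**Proof of Proposition 1.** (i) The formula for $\tilde v$ follows from (2). Given $\omega_{-0}$, we have $\ell(\omega-z)=\omega_0+c$ for a constant $c$. The claim therefore reduces to the bound for simple integer recourse of Romeijnders et al. (2016b), which we verify directly.

The primitive $\int_{-\infty}^t\big(\lceil x\rceil^+-(x+\frac12)^+\big)dx$ decreases from $0$ to $-\frac18$ on $[-\frac12,0]$. For $t\ge0$ it equals $-\frac18+\frac12u(1-u)$, where $u$ is the fractional part of $t$. It thus stays within $\frac1{16}$ of a constant. Integration by parts gives the bound $|\Delta|f_0/16$.

(ii) For $z\in2^n\mathbb Z^m$, all $\lambda_S^\top z$ are integers. The cuts then read $y_0\ge\lceil\lambda_S^\top(\omega-z)\rceil$, so they are valid and tight by (2). For general $z$,
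$$\hat v(\omega,z)=\Big(\max_S\{\lceil\lambda_S^\top\omega\rceil-\lambda_S^\top z\}\Big)^+.$$
Both $v$ and $\hat v$ lie between $v_{LP}$ and $v_{LP}+1$, so $|v-\hat v|\le1$.

For the other bound we use the isolation argument of Mulmuley et al. (1987). Fix $z$. For $i\ne0$, let
$$M_i:=\max_{S\ni i}\lambda_S^\top(\omega-z)-\max_{S\not\ni i}\lambda_S^\top(\omega-z).$$
This is $\delta_i\omega_i$ plus a function of the components other than $\omega_i$ and $\omega_0$. Hence
$$\mathbb P\{|M_i|<1\}\le2\sup f_i/\delta_i\le|\Delta|f_i/\delta_i.$$

If $|M_i|\ge1$ for all $i\ne0$, one subtree $S$ beats every other by at least one. Neither this event nor $S$ depends on $\omega_0$. On this event, with $Z:=\lambda_S^\top\omega$ and $t:=\lambda_S^\top z$, we have $v=\lceil Z-t\rceil^+$ and $\hat v=(\lceil Z\rceil-t)^+$.

For any random variable $Z$ with density $g$, the expectations of these two expressions differ by at most $|\Delta|g/8$ (Romeijnders et al. 2015; see Theorem 1 of Romeijnders and van der Laan 2020). Applying this conditionally on $\omega_{-0}$ gives
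$$|Q(z)-\hat Q(z)|\le\frac{|\Delta|f_0}8+\sum_{i\ne0}\frac{|\Delta|f_i}{\delta_i}.\qquad\square$$

**Proof of Lemma 2.** Let $O$ be the orthant in which $x_i\ge0$ for $i\in S$ and $x_i\le0$ for $i\notin S$. By (2), $v_{LP}(x)=\lambda_S^\top x$ and $v(x)=\lceil\lambda_S^\top x\rceil$ on $O$. Fix $\omega\in\Omega$ and define
$$g(x):=\hat v(\omega,\alpha-x)-\lambda_S^\top(\omega-\alpha+x),\qquad\phi_S(\omega):=\inf_{x\in\mathbb R^m} g(x).$$
By (P1) and (P2), $g$ is convex and nonnegative. So $\phi_S\ge0$, and the claimed affine bound holds by definition.

For $x\in O\cap\beta\mathbb Z^m$, property (P3), the inequality $v\le v_{LP}+1$, and subadditivity of $v_{LP}$ give
$$g(x)\le v_{LP}(\omega-\alpha)-\lambda_S^\top(\omega-\alpha)+1.$$
These points have convex hull $O$, so $g$ is bounded above on $O$.

Let $d\in O$ be the vector with $|d_i|=2^n\beta_i$ for all $i$. Take any $x\in\mathbb R^m$, $t\ge\|x\|_\infty$, and $\gamma\in(0,1)$. The point $(td-(1-\gamma)x)/\gamma$ lies in $O$, so convexity gives
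$$g(td)\le(1-\gamma)g(x)+\gamma\sup_Og.$$
Letting $\gamma\downarrow0$ shows that $g(td)\le g(x)$. Hence $g(td)\to\phi_S(\omega)$ as $t\to\infty$. In particular, $\phi_S$ is measurable.

For integer $t$, the point $z^t:=\alpha-td$ lies on the grid, and $\lambda_S^\top td$ is an integer. For large $t$ we have $\omega-z^t\in O$, and thus $v(\omega-z^t)=\lambda_S^\top(\omega-z^t)+\psi_S(\omega)$. It follows that
$$v(\omega-z^t)-\hat v(\omega,z^t)\longrightarrow\psi_S(\omega)-\phi_S(\omega).$$
By (P2) and (P3), the left side lies in $[0,1]$. Its expectation is at most $D^-$. So $\phi_S\le\psi_S$, and bounded convergence gives $\mathbb E[\psi_S-\phi_S]\le D^-$. $\square$

**Proof of Lemma 3.** Let $R>0$. Set $z_J=\zeta$, set $z_i=-R$ for $i=0,\dots,j$, and set $z_i=R$ at all remaining nodes. Write $s:=\omega-z$ and $\ell_J(s):=\max_{I\subseteq J}\lambda_I^\top s$. By Lemma 2,
$$\hat v(\omega,z)\ge\ell_J(s)+H(\omega,\omega_J-\zeta).$$

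Let $S$ be a subtree or the empty set, and compare it with $\{0,\dots,j\}\cup(S\cap J)$. Omitting a node $i\in\{0,\dots,j\}$ increases the weighted sum of $s$ by at most $(-\omega_i-R)^+$. Including a node outside $\{0,\dots,j\}\cup J$ increases it by at most $(\omega_i-R)^+$. Hence
$$\tilde v(s)\le v_{LP}(s)+\tfrac12\le\ell_J(s)+\tfrac12+\sum_i(|\omega_i|-R)^+.$$
Take expectations and use $Q\le\tilde Q+\eta$. This gives
$$\hat Q(z)-Q(z)\ge\mathbb EH(\omega,\omega_J-\zeta)-\tfrac12-\eta-\sum_i\mathbb E\big[(|\omega_i|-R)^+\big].$$
The last sum tends to zero as $R\to\infty$. $\square$

**Proof of Lemma 4.** Regard $\psi^k$ as a function on the torus $\mathbb R^m/B_k\mathbb Z^m$ with uniform probability measure $\nu$. We use the sumset inequality of Macbeath (1953) and Kneser (1956): if $A$ and $A'$ are nonempty measurable subsets of a torus, then $A+A'$ has inner measure at least $\min\{1,\nu(A)+\nu(A')\}$. The idea of using such inequalities to rearrange subadditive functions appears in Basu et al. (2019).

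For $p\in(0,1]$, let $g(p):=\inf\{t:\nu\{\psi^k\le t\}\ge p\}$ be the quantile function of $\psi^k$. The set $\{\psi^k\le g(p)\}$ has measure at least $p$. By subadditivity,
$$\{\psi^k\le g(p)\}+\{\psi^k\le g(p')\}\subseteq\{\psi^k\le g(p)+g(p')\}.$$
The sumset inequality therefore gives $g(p+p')\le g(p)+g(p')$ whenever $p+p'\le1$.

Put $\Lambda(p):=\int_0^pg(u)\,du$, so that $\Lambda(1)=\Gamma_k$. Integrating $g(p)\le g(u)+g(p-u)$ over $u\in(0,p)$ yields $pg(p)\le2\Lambda(p)$. The locally Lipschitz function $\Lambda(p)/p^2$ thus has nonpositive derivative almost everywhere. Hence $\Lambda(p)\ge p^2\Gamma_k$ on $[0,1]$.

Now let $p:=\nu\{\psi^k\le(1+\theta)\Gamma_k\}$. The mean of $\phi^k$ is
$$\Lambda(p)+(1-p)(1+\theta)\Gamma_k\ge\big(p^2+(1-p)(1+\theta)\big)\Gamma_k\ge\Big(1-\frac{(1-\theta)^2}4\Big)\Gamma_k,$$
since the quadratic is minimized at $p=(1+\theta)/2$. $\square$
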